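# The Minimax Error of Stateless Over-the-Air Federated Learning in Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning (FL), many users transmit at once and the wireless channel adds their updates. Sery, Shlezinger, Cohen and Eldar showed that their COTAF algorithm learns from heterogeneous data over fading channels with an error inversely proportional to the number of rounds $R$. Its users are stateless: they remember nothing about earlier fades. We determine how far this guarantee can be improved by any stateless protocol, allowing nonlinear user-specific encoders, unlimited computation and unlimited feedback of the channel output. For $N$ peak-limited users in Rayleigh fading, the minimax squared error is asymptotic to $\sqrt{2/(3s)}\,G^2/(\mu^2N^{3/2}R)$. Here $s$ is the signal-to-noise ratio per coordinate, $G$ bounds the gradients, and $\mu$ is the strong convexity parameter. A linear precoder attains this constant. In fixed dimension the law holds for up to $\sqrt N$ rounds, and this horizon is sharp up to logarithmic factors. We also treat general fading distributions, and show that the partial participation term in the COTAF bound cannot be removed by coding. In contrast, storing one number per user reduces the Rayleigh error by a factor of order $\sqrt N$.

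## I. Introduction

Federated learning fits a common model to data that stays on the users' devices [1]. When the devices share a wireless uplink, they can transmit simultaneously and let the channel perform the aggregation. Fading is the main obstacle to this approach, since a user with a weak channel cannot be heard at the same level as the others. The usual remedy is truncated channel inversion, in which such users skip the round [2].

Sery et al. [3] combined this rule with local stochastic gradient descent (SGD) and time-varying precoding. For strongly convex objectives, their COTAF algorithm has excess loss $O(1/T)$ after $T=RH$ steps, where $H$ is the number of local steps per round. Their bound for fading channels [3, Thm. 3] has two channel-dependent terms, one due to the noise and one due to the silent users.

COTAF is *stateless*. Each transmission depends only on the user's data, its present channel and the server's broadcasts, and the server needs only the number of participants. Statelessness is a standard requirement in cross-device FL [4]. It still leaves much freedom: users could send lattice codewords or identifying signatures, and the server could redesign every encoder after every round. We ask whether any of this helps.

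Earlier work does not answer this question. Liu et al. [5] and Cao et al. [6] found the best *linear* policy for a single aggregation, in which strong users invert their channels and weak users transmit at full power. Its $N^{-3/2}$ error law in Rayleigh fading is due to [5]. The converses of [7]–[9] allow arbitrary codes, but concern identically distributed samples and channels without fading, and are tight only up to constant or logarithmic factors. The lower bounds of [10] and [11] apply to a particular algorithm and to first-order black-box methods, respectively. Memory at the users or the server is known to mitigate missed rounds [12]–[15]. These works analyze specific schemes, and do not exclude that a nonlinear stateless code does equally well.

Here we prove a lower bound for all stateless protocols that matches linear precoding *including the leading constant*. We obtain three results:

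1. We identify the minimax error for a broad family of fading laws (Theorems 1–2 and Corollary 1).
2. We show that the partial participation term of [3] is unavoidable under the sampling assumption and average power constraint of that paper (Theorem 3).
3. We show that both statelessness and a limit on the number of rounds are necessary (Propositions 1–2).

The proof compares the actual protocol with $N$ hypothetical runs, in each of which one user is never heard. The resulting likelihood ratios form a martingale whose variance is governed by the linear precoding problem. The final step is a discrete analogue of the integration by parts behind the van Trees inequality [16].

Section II presents the model, and Section III states the results. Section IV evaluates them for Rayleigh fading, and Section V concludes. All proofs are in the appendix. Throughout, $\|\cdot\|$ is the Euclidean norm, $x_+=\max(x,0)$, information is measured in nats, and $a\sim b$ means $a/b\to1$.

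## II. System Model

### A. Federated Learning

There are $N\ge2$ users and a model $\theta\in\mathbb R^d$. For convenience we assume that $d$ divides $N$. User $n$ holds the regularized loss
$$f_n(\theta)=l_n(\theta)+\tfrac{\mu}{2}\|\theta\|^2,$$
where $l_n$ is convex, $\|\nabla l_n\|\le G$, and $\nabla l_n$ is $(L-\mu)$-Lipschitz. Regularized logistic regression with bounded features is an example. We write $\kappa=L/\mu$.

The goal is to find the minimizer $\theta^\star$ of $F=\frac1N\sum_nf_n$, which satisfies $\|\theta^\star\|\le G/\mu$. On the ball of that radius, assumptions AS1–AS3 of [3] hold with gradient bound $2G$.

### B. Communication Channel Model

After phase compensation, the server receives in round $t$
$$y_t=\sum_{n=1}^N h_t^n x_t^n+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I_d).$$
The noise is independent across rounds. The gains $h_t^n$ are independent copies of a random variable $h\ge0$ with $0<\mathbb Eh^2\le1$, and $h_t=(h_t^1,\dots,h_t^N)$. The inputs obey the peak constraint $\|x_t^n\|^2\le P$, and we set
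$$s=\frac{P}{d\sigma^2}.$$
Section III-C treats dependent participation and an average power constraint. As in [3], the downlink is noiseless and unlimited.

### C. Stateless Protocols

Let $z$ be a random seed known to everyone, independent of the data and the channel. Private randomness may be included in $z$. A *stateless protocol* runs as follows in round $t$:

1. User $n$ transmits $x_t^n=\varphi_t^n(f_n,h_t^n,z,o_1,\dots,o_{t-1})$.
2. The server records $o_t=(y_t,c_t)$. The channel summary $c_t$ is any function of $(h_t,y_t,z,o_1,\dots,o_{t-1})$ with at most $2^B$ values.

After $R$ rounds the server outputs $\hat\theta(z,o_1,\dots,o_R)$. All these maps are arbitrary measurable functions. Thus the only information that is ever discarded is the past fading, apart from $B$ bits per round. COTAF has this form for every $H$, with $B=\log_2(N+1)$.

### D. Problem Formulation

We study the minimax error
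$$\mathcal E=\inf_{\text{stateless protocols}}\ \sup_{f_1,\dots,f_N}\ \mathbb E\|\hat\theta-\theta^\star\|^2 .$$
The minimax excess loss lies between $\mu\mathcal E/2$ and $L\mathcal E/2$. The bound of [3, Thm. 3] is likewise derived from a bound on the squared distance.

## III. The Limits of Stateless Over-the-Air Learning

### A. Precoding and Reception Algorithm

We first describe the linear scheme that turns out to be optimal. Choose a weight function with $0\le g(h)\le h$ and $\mathbb Eg>0$. Starting from $\theta_0=0$, the users and the server apply
$$x_t^n=\frac{\sqrt P}{G}\,\frac{g(h_t^n)}{h_t^n}\nabla l_n(\theta_{t-1}),\qquad
\theta_t=\theta_{t-1}-\eta_t\Big(\mu\theta_{t-1}+\frac{G\,y_t}{\sqrt P\,N\,\mathbb Eg}\Big),\tag{1}$$
with $x_t^n=0$ if $h_t^n=0$. The term in parentheses is a conditionally unbiased estimate of $\nabla F(\theta_{t-1})$. Its variance is at most $G^2V(g)$, where
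$$V(g)=\frac{\operatorname{Var}g+1/(sN)}{N(\mathbb Eg)^2}.\tag{2}$$

We use *clipped inversion*, $g(h)=\min(h,h_0)$, whose form is that of [5], [6]. The level $h_0$ and two related quantities are defined by
$$\mathbb E\big[h(h_0-h)_+\big]=\frac1{sN},\qquad p=\mathbb E\big[(1-h/h_0)_+\big],\qquad v=\frac{p}{N(1-p)}.\tag{3}$$
The first expectation vanishes at $h_0=0$, is continuous and unbounded, and is strictly increasing once it is positive. Hence $h_0$ is unique, and $0<p<1$. One may read $p$ as an effective outage probability. Appendix B shows that $V(g)=v$.

### B. Performance Analysis

The range of our converse is governed by
$$\gamma=2+2\ln(1+N\sqrt s)+\frac{2(B+\ln(N+1))}{d},\qquad \delta=\frac{\gamma^2Rd}{Np(1-p)}.\tag{4}$$
Up to logarithmic factors, when $B=O(\log N)$, a small $\delta$ means that the total number of channel uses is below the number of users in deep fade in one round.

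**Theorem 1.** *Let $\omega=Ph_0^2/\sigma^2$ and $\nu=e^{\omega}/p-1$. For every fading law and every $R\ge1$,*
$$\mathcal E\ \ge\ \big(1-11\,\delta^{1/8}\big)\,\frac{G^2}{\mu^2N(1+R\nu)}.\tag{5}$$
*The bound holds even if all the $l_n$ are known to be linear.*

*Proof:* See Appendix A.

The next theorem gives the matching upper bound, by a standard SGD analysis.

**Theorem 2.** *Let $R_0=\lceil\frac\kappa2\ln(1+\kappa/v)\rceil$. Run (1) with clipped inversion, with $\eta_t=1/L$ for $t\le R_0$ and $\eta_t=1/(\mu(\kappa+t-R_0))$ afterwards. Then for $R>R_0$,*
$$\mathbb E\|\theta_R-\theta^\star\|^2\le\frac{G^2v}{\mu^2(R-R_0)}.\tag{6}$$

*Proof:* See Appendix B.

**Corollary 1.** *Fix $s$, $\kappa$ and a fading law with $\Pr(h\le x)\sim ax^k$ as $x\downarrow0$, where $a,k>0$. Let $N\to\infty$ with*
$$B=O(\log N),\qquad R/\ln N\to\infty,\qquad Rd=o\big(N^{2/(k+2)}/\ln^2N\big).$$
*Then $\mathcal E\sim G^2v/(\mu^2R)$, and $v=\Theta(N^{-(2k+2)/(k+2)})$. In particular, for Rayleigh fading with $\mathbb Eh^2=1$,*
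$$\mathcal E\sim\sqrt{\frac{2}{3s}}\ \frac{G^2}{\mu^2N^{3/2}R}.\tag{7}$$

*Proof:* See Appendix C.

The corollary also covers Rician and Nakagami fading. In its range, nonlinear coding, scheduling, feedback and additional local steps cannot together improve even the leading constant of (1). The error is governed by the number of rounds $R$, however large $T=RH$ may be.

### C. Extension to Truncated Participation

We next adopt the participation model of [3, AS4]. In round $t$, only the users in a set $\mathcal K_t$ may transmit. This set is uniform over the subsets of size $K$, where $1\le K<N$.

The states $(\mathcal K_t,h_t)$ are i.i.d. across rounds and independent of the data, seed and noise. They satisfy $\mathbb E(h_t^n)^2\le1$, and their law is otherwise arbitrary. The encoders and the summary $c_t$ may depend on the entire current state. We impose only the average constraint $\mathbb E\|x_t^n\|^2\le P$.

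**Theorem 3.** *In this model, (5) holds with*
$$p=1-\frac KN,\qquad \nu=\frac{KN}{(N-K)(N-1)},$$
*and with $\delta$ given by (4). If all users in $\mathcal K_t$ have $h_t^n\ge h_{\min}$, then truncated inversion satisfies Theorem 2 with $v$ replaced by*
$$v_K=\frac{N-K}{K(N-1)}+\frac1{sK^2h_{\min}^2}.$$

*Proof:* See Appendix D.

The channel-dependent part of the constant in [3, Thm. 3] is exactly $4H^2G^2v_K$. Its first summand is the partial participation term, denoted there by $D$.

To compare the two bounds of Theorem 3, fix $s,\kappa,h_{\min}$, keep $K/N$ away from $0$ and $1$, and let $B=O(\log N)$. For $\ln N\ll R\ll N/(d\ln^2N)$, both are asymptotic to
$$\frac{G^2(N-K)}{\mu^2KNR}.$$
Thus the contribution of $D$ to the squared error, taken at $H=1$, is optimal up to a numerical factor among all stateless protocols.

### D. Discussion

Both restrictions in Theorem 1 are necessary. We begin with statelessness. The following scheme lets a user make up for a fade in later rounds, in the spirit of [14], [15].

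**Proposition 1.** *Fix $s$, $\kappa$ and the fading law, and suppose that each user may store one real number between rounds. If $R/\ln^2N\to\infty$, then a squared error of $O(G^2/(\mu^2N^2R))$ is achievable under the peak constraint.*

*Proof:* See Appendix E.

The stored number depends only on the user's past gains. A server that retained all the gains could compute and broadcast it, so some limit on $B$ is also necessary.

Next, coding does help once the number of rounds is large. The construction uses modulo refinement, an idea familiar from lattice-based computation [17], [18].

**Proposition 2.** *There are $C,c>0$, depending only on $d$ and $\kappa$, such that for every fading law and every $R$, even with $B=0$,*
$$\mathcal E\le\frac{CG^2}{\mu^2}\exp\Big(-c\Big(\frac{R}{1+N^2v}\Big)^{1/3}\Big).$$

*Proof:* See Appendix F.

Since $N^2v=Np/(1-p)$, the $1/R$ law of Corollary 1 ends, for fixed $d$, at $R\approx Np$ up to logarithmic factors. Without fading, $N^2v=1/s$, and stateless users converge faster than every power of $R$, uniformly in $N$. The long $1/R$ phase is therefore caused by the fading.

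Our converse is a many-user result. In Rayleigh fading it requires $N$ to be much larger than $d^2$, and we have not optimized the correction term in (5). We also leave open whether the bound persists when the final estimator sees all past gains while the encoders do not.

## IV. Evaluation for Rayleigh Fading

We compare the schemes using the closed-form expressions above. For truncated inversion, $g(h)=\tau\mathbf 1\{h>\tau\}$, equation (2) gives
$$V(g)=\frac{e^{\tau^2}-1}{N}+\frac{e^{2\tau^2}}{sN^2\tau^2}\ \ge\ \frac{2}{\sqrt s\,N^{3/2}},$$
with asymptotic equality at $\tau^2=(sN)^{-1/2}$. The table lists the coefficient of $G^2/(\mu^2R)$ for fixed $d,s,\kappa$ and $\ln^2N\ll R\ll\sqrt N/\ln^2N$.

| Protocol | Coefficient | Status |
|---|---|---|
| Scheme (1), best truncation threshold | $2s^{-1/2}N^{-3/2}$ | achievable |
| Best stateless protocol | $\sqrt{2/3}\,s^{-1/2}N^{-3/2}$ | exact |
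| One stored number per user | $O(N^{-2})$ | achievable |

Replacing truncation by clipping improves the coefficient by a factor of $\sqrt6$, which is equivalent to $7.8$ dB of transmit power. No other stateless modification improves it further.

## V. Conclusions

We characterized the best accuracy of stateless OTA FL with many users in fading channels. For polynomially many rounds, the $1/R$ rate of COTAF is optimal among all stateless protocols, and clipped inversion attains the optimal constant. Within this range, further progress requires remembering past fades.

## Appendix

### A. Proof of Theorem 1

We first reduce learning to estimating sums of random signs. Lemma 1 then bounds the estimation error, given a way to hide each user. Lemma 2 bounds what one round reveals about the fading. Finally, we use deep fades to hide the users.

For probability measures we write $\mathsf{Hel}^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$. Recall that $\mathsf{Hel}$ is a metric, obeys data processing, and satisfies $\mathsf{Hel}^2\le\mathrm{KL}$.

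**The hard instances.** Split the users into groups $\mathcal G_1,\dots,\mathcal G_d$ of size $m=N/d$. Let $\xi_1,\dots,\xi_N$ be independent uniform signs, and set $l_n(\theta)=-G\xi_n\theta_j$ for $n\in\mathcal G_j$, where $\theta_j$ denotes the $j$th coordinate. With $S_j=\sum_{n\in\mathcal G_j}\xi_n$ and $\hat S_j=\mu N\hat\theta_j/G$,
$$\|\hat\theta-\theta^\star\|^2=\frac{G^2}{\mu^2N^2}\sum_{j=1}^d(S_j-\hat S_j)^2.\tag{8}$$
It suffices to bound the expectation of (8), including over $\xi$.

Let $\mathcal F_t$ be generated by the history $(\xi,z,o_1,\dots,o_t)$. Let $\mathsf P_t$ be the transition kernel that gives the law of $o_t$ for each value of the preceding history.

**An estimation inequality.** Fix one group $\mathcal G$, with sum $S$.

**Lemma 1.** *For $n\in\mathcal G$ and $t\le R$, let $\mathsf Q_t^n$ be a probability kernel with density $r_t^n$ relative to $\mathsf P_t$. Suppose that for every history:*

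*(i) $\mathsf Q_t^n$ is unchanged when $\xi_n$ is flipped;*

*(ii) $\operatorname{Var}_{\mathsf P_t}\big(\sum_{n\in\mathcal G}a_nr_t^n\big)\le m\nu$ for all $a_n\in[-1,1]$.*

*Put $U=\sqrt{m(1+R\nu)}$ and $\Delta=\sum_{n\in\mathcal G}\sum_t\mathbb E\,\mathsf{Hel}^2(\mathsf Q_t^n,\mathsf P_t)$. Then every estimator $\hat S(z,o_1,\dots,o_R)$ satisfies*
$$\mathbb E(S-\hat S)^2\ge\Big(1-11\Big(\frac{\Delta}{\min(m,U)}\Big)^{1/4}\Big)\frac{m^2}{U^2}.$$

*Proof.* Fix $0<\varepsilon\le1/8$. The process $Z_t^n=\prod_{i\le t}r_i^n$, with $Z_0^n=1$, is a nonnegative martingale. Let $\mathbb Q^n$ be the measure with density $Z_R^n$. It is the law of the history when all rounds use the kernels $\mathsf Q_t^n$. By (i), it is invariant under flipping $\xi_n$.

Let $\tau_n$ be the first $t\le R$ with $Z_t^n>(1+\varepsilon)^2$, or $\infty$ if there is none. Write $Z_*^n=Z^n_{\min(\tau_n,R)}$. Let $E_n$ be the event that $\tau_n=\infty$ both for the actual history and for the same history with $\xi_n$ flipped. This event is flip-invariant.

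*Step 1: the events $E_n$ rarely fail.* By optional stopping, and since $\sqrt{Z_*^n}>1+\varepsilon$ on $\{\tau_n\le R\}$,
$$\mathbb Q^n(\tau_n\le R)=\mathbb E\big[Z_*^n\mathbf 1_{\tau_n\le R}\big]\le\frac{(1+\varepsilon)^2}{\varepsilon^2}\,\mathbb E\big(\sqrt{Z_*^n}-1\big)^2.$$
We have $\mathbb EZ_*^n=1$ and $2\,\mathbb E[1-\sqrt{r_t^n}\mid\mathcal F_{t-1}]=\mathsf{Hel}^2(\mathsf Q_t^n,\mathsf P_t)$. Telescoping therefore gives
$$\mathbb E\big(\sqrt{Z_*^n}-1\big)^2=2-2\,\mathbb E\sqrt{Z_*^n}=\sum_t\mathbb E\Big[\mathbf 1_{\tau_n\ge t}\sqrt{Z_{t-1}^n}\ \mathsf{Hel}^2(\mathsf Q_t^n,\mathsf P_t)\Big].$$
Here $\sqrt{Z_{t-1}^n}\le1+\varepsilon$ on $\{\tau_n\ge t\}$. Flip invariance gives $\mathbb Q^n(E_n^c)\le2\,\mathbb Q^n(\tau_n\le R)$. Hence
$$\beta:=\sum_{n\in\mathcal G}\mathbb Q^n(E_n^c)\le\frac{2(1+\varepsilon)^3\Delta}{\varepsilon^2}\le\frac{3\Delta}{\varepsilon^2}.\tag{9}$$

*Step 2: a martingale of small variance.* Define
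$$M=\sum_{n\in\mathcal G}\xi_nZ_*^n,\qquad M'=\sum_{n\in\mathcal G}\xi_nZ_R^n\mathbf 1_{E_n}.$$
The variable $M$ is the final value of a martingale that starts at $S$ and has increments
$$\sum_{n\in\mathcal G}\xi_n\mathbf 1_{\tau_n\ge t}Z_{t-1}^n\,(r_t^n-1).$$
The coefficients of $r_t^n-1$ are $\mathcal F_{t-1}$-measurable and bounded by $(1+\varepsilon)^2$. So (ii) and $\mathbb ES^2=m$ imply
$$\mathbb EM^2\le(1+\varepsilon)^4U^2.\tag{10}$$
Since $Z_*^n=Z_R^n$ on $E_n$,
$$\mathbb E|M-M'|\le\sum_n\mathbb E\big[Z_*^n\mathbf 1_{E_n^c}\big]=\sum_n\big(1-\mathbb Q^n(E_n)\big)=\beta.\tag{11}$$

*Step 3: every estimation error is correlated with $M'$.* Let $X=S-\hat S$ and $\zeta=\sqrt{\mathbb EX^2}$, which we may assume finite. Let $\psi$ clip its argument to $[-A,A]$, where $A=2+\zeta/\varepsilon$. By Cauchy–Schwarz, (10) and (11),
$$\mathbb E[\psi(X)M']\le(1+\varepsilon)^2U\zeta+A\beta.\tag{12}$$

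Flipping $\xi_n$ preserves $\mathbb Q^n$, $E_n$ and $\hat S$, and sends $X$ to $X-2\xi_n$. Thus
$$\mathbb E\big[\psi(X)\xi_nZ_R^n\mathbf 1_{E_n}\big]=\mathbb E_{\mathbb Q^n}\Big[\mathbf 1_{E_n}\,\frac{\xi_n\big(\psi(X)-\psi(X-2\xi_n)\big)}2\Big].$$
The fraction is nonnegative, and it equals one when $|X|\le\zeta/\varepsilon$. Since $Z_R^n\le(1+\varepsilon)^2$ on $E_n$, Markov's inequality gives
$$\mathbb Q^n\big(E_n\cap\{|X|>\zeta/\varepsilon\}\big)\le(1+\varepsilon)^2\varepsilon^2\le2\varepsilon^2.$$
Summing over $n$ yields $\mathbb E[\psi(X)M']\ge m(1-2\varepsilon^2)-\beta$. Together with (12), this shows that
$$m(1-2\varepsilon^2)-3\beta\le\zeta\big((1+\varepsilon)^2U+\beta/\varepsilon\big).$$

Now take $\varepsilon=(3\Delta/\min(m,U))^{1/4}$. If this exceeds $1/8$, the lemma is trivial, and if $\Delta=0$ we let $\varepsilon\downarrow0$ instead. By (9), $\beta\le\varepsilon^2\min(m,U)$, so
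$$\zeta\ge\frac{1-5\varepsilon^2}{1+3\varepsilon+\varepsilon^2}\cdot\frac mU\ge(1-4\varepsilon)\frac mU.$$
Squaring and using $8\cdot3^{1/4}<11$ proves the lemma. ∎

**The information in one round.**

**Lemma 2.** *If $\mathbb E\|x_t^n\|^2\le P$ and $\mathbb E(h_t^n)^2\le1$ for all $n$, then*
$$I(h_t;o_t\mid\mathcal F_{t-1})\le d\ln(1+N\sqrt s)+d/2+B.$$
*In the model of Section III-C, the same holds with $(\mathcal K_t,h_t)$ in place of $h_t$.*

*Proof.* The summary $c_t$ contributes at most $B$. Given the channel state and $\mathcal F_{t-1}$, the vector $y_t$ is a constant plus $w_t$. Hence $y_t$ contributes at most its differential entropy minus $\frac d2\ln(2\pi e\sigma^2)$.

By Cauchy–Schwarz, $\mathbb E\|y_t\|\le N\sqrt P+\sigma\sqrt d$. The average absolute coordinate of $y_t$ therefore has mean at most $\sigma(1+N\sqrt s)$. A real variable with mean absolute value $b$ has differential entropy at most $\ln(2eb)$. By subadditivity and concavity, the entropy of $y_t$ is at most $d\ln(2e\sigma(1+N\sqrt s))$. The claim follows since $\ln(2e/\pi)<1$. ∎

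**Hiding a user in a deep fade.** Define
$$\rho(h)=\frac{(1-h/h_0)_+}{p}.$$
By (3), we have $\mathbb E\rho=1$, $0\le\rho\le1/p$, and $\mathbb E[\rho h]=1/(sNph_0)$. Since $\rho+h/(ph_0)=1/p$ wherever $\rho>0$,
$$\mathbb E\rho^2+sN(\mathbb E[\rho h])^2=\mathbb E\Big[\rho\Big(\rho+\frac h{ph_0}\Big)\Big]=\frac1p.\tag{13}$$

Fix a round and the preceding history, and drop the index $t$. The received signal $u_n=h^nx^n$ is then a function of $h^n$ alone, with $\|u_n\|\le\sqrt P\,h^n$. Put
$$\lambda_n=\rho(h^n)\exp\Big(-\frac{\langle u_n,w\rangle}{\sigma^2}-\frac{\|u_n\|^2}{2\sigma^2}\Big).$$
Let $\mathsf Q^n$ be the law of $o$ when the joint law of the gains and noise is weighted by $\lambda_n$. Its density is $r^n=\mathbb E[\lambda_n\mid o]$.

Under this weighting, the law of $h^n$ is tilted by $\rho$, and the other gains are unaffected. The vector $w+u_n$ is $\mathcal N(0,\sigma^2I_d)$ and independent of all gains. Since $y=\sum_{i\ne n}u_i+(w+u_n)$, the joint law of $y$ and the gains does not depend on $\xi_n$. This proves (i).

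For (ii), Gaussian integration gives, for all $n$ and $i$,
$$\mathbb E[\lambda_n\lambda_i]=\mathbb E\big[\rho(h^n)\rho(h^i)\,e^{\langle u_n,u_i\rangle/\sigma^2}\big].$$
Where the weights are nonzero, the exponent is at most $ds\,h^nh^i\le\omega$ in absolute value. Using $|e^x-1|\le e^\omega|x|$ for $|x|\le\omega$, we obtain
$$\operatorname{Var}\lambda_n\le e^\omega\mathbb E\rho^2-1,\qquad|\operatorname{Cov}(\lambda_n,\lambda_i)|\le e^\omega ds(\mathbb E[\rho h])^2\quad(i\ne n).$$
Conditional expectation does not increase variance. Hence $md=N$ and (13) give
$$\operatorname{Var}\Big(\sum_{n\in\mathcal G}a_nr^n\Big)\le m\Big(e^\omega\big(\mathbb E\rho^2+sN(\mathbb E[\rho h])^2\big)-1\Big)=m\nu.$$

**Bounding $\Delta$.** Keep the history fixed. Let $\tilde{\mathsf P}^n$ be the law of $o$ under the weight $\rho(h^n)$ alone. By convexity of relative entropy,
$$\mathsf{Hel}^2(\tilde{\mathsf P}^n,\mathsf P)\le\mathbb E\big[\rho(h^n)\,\mathrm{KL}(\mathsf P_{o|h^n}\|\mathsf P)\big]\le\frac{I(h^n;o)}p.$$
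The laws $\mathsf Q^n$ and $\tilde{\mathsf P}^n$ differ only through a shift of the noise by $u_n$. Therefore
$$\mathsf{Hel}^2(\mathsf Q^n,\tilde{\mathsf P}^n)\le\mathbb E\Big[2\rho(h^n)\big(1-e^{-\|u_n\|^2/(8\sigma^2)}\big)\Big]\le\frac{ds\,h_0\,\mathbb E[\rho h]}4=\frac d{4Np}.$$
The gains are independent, so $\sum_nI(h^n;o)\le I(h^1,\dots,h^N;o)$. We apply the triangle inequality, average over the history, and use Lemma 2:
$$\sum_{n=1}^N\mathbb E\,\mathsf{Hel}^2(\mathsf Q_t^n,\mathsf P_t)\le\frac{2I(h_t;o_t\mid\mathcal F_{t-1})+d/2}p\le\frac{d\gamma}p.\tag{14}$$

**Completing the proof.** We may assume $\delta\le1$. By (14), the average $\bar\Delta$ of $\Delta$ over the $d$ groups is at most $R\gamma/p$. Since $\gamma\ge1$ and $\nu\ge(1-p)/p$,
$$\frac{\bar\Delta}m\le\delta\le\sqrt\delta,\qquad\frac{\bar\Delta}U\le\frac{R\gamma}p\sqrt{\frac p{mR(1-p)}}=\sqrt\delta.$$
Applying Lemma 1 to each group, and using the concavity of $x^{1/4}$, gives
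$$\sum_j\mathbb E(S_j-\hat S_j)^2\ge(1-11\delta^{1/8})\frac N{1+R\nu}.$$
Substitution in (8) proves the theorem. ∎

### B. Proof of Theorem 2

Clipped inversion can be written as $g=h_0(1-p\rho)$. Hence $\mathbb Eg=h_0(1-p)$ and $\operatorname{Var}g=h_0^2p^2(\mathbb E\rho^2-1)$. Also, $1/(sN)=h_0^2p^2\,sN(\mathbb E[\rho h])^2$. By (13), the numerator of (2) equals $h_0^2p(1-p)$, so $V(g)=v$.

The rest of the proof uses only that the gradient estimate is conditionally unbiased with variance at most $G^2v$. For $\eta\le1/L$, the map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is $(1-\mu\eta)$-Lipschitz. Thus $e_t=(\mu/G)^2\,\mathbb E\|\theta_t-\theta^\star\|^2$ satisfies $e_0\le1$ and
$$e_t\le(1-\mu\eta_t)^2e_{t-1}+(\mu\eta_t)^2v.$$
The first phase gives $e_{R_0}\le\exp(-2R_0/\kappa)+v/\kappa\le2v/\kappa$. In the second phase,
$$(\kappa+i)^2e_{R_0+i}\le(\kappa+i-1)^2e_{R_0+i-1}+v.$$
Summing yields $e_{R_0+i}\le v(2\kappa+i)/(\kappa+i)^2\le v/i$, which is (6). ∎

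### C. Proof of Corollary 1

For every $x>0$ we have $\mathbb E[h(x-h)_+]>0$, so $h_0\to0$. By Fubini's theorem,
$$p=\int_0^1\Pr(h\le h_0u)\,du\sim\frac{ah_0^k}{k+1},$$
$$\frac1{sN}=h_0^2\int_0^1(2u-1)\Pr(h\le h_0u)\,du\sim\frac{ak\,h_0^{k+2}}{(k+1)(k+2)}.$$
Thus $h_0=\Theta(N^{-1/(k+2)})$ and $p=\Theta(N^{-k/(k+2)})$. The hypotheses now give $\delta\to0$, $\omega=dsh_0^2\to0$ and $R_0=o(R)$. Both (5) and (6) are therefore asymptotic to $G^2p/(\mu^2NR)$.

For Rayleigh fading, $a=1$ and $k=2$. This gives $h_0^4\sim6/(sN)$ and $p\sim\sqrt{2/(3sN)}$, proving (7). ∎

### D. Proof of Theorem 3

Use the instances of Appendix A, and fix a round and its history. Let $b_n=\mathbf 1\{n\notin\mathcal K_t\}$ and $\lambda_n=b_n/p$. Then $\mathsf Q^n$ is the law of $o$ given that user $n$ is silent, so (i) holds.

We have $\operatorname{Var}b_n=p(1-p)$, and $\operatorname{Cov}(b_n,b_i)=-p(1-p)/(N-1)$ for $i\ne n$. Hence
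$$\operatorname{Var}\Big(\sum_{n\in\mathcal G}a_n\lambda_n\Big)=\frac{1-p}{p(N-1)}\Big(N\sum a_n^2-\big(\textstyle\sum a_n\big)^2\Big)\le m\nu,$$
which gives (ii).

Next, $\mathsf{Hel}^2(\mathsf Q^n,\mathsf P)\le\mathrm{KL}(\mathsf Q^n\|\mathsf P)\le I(b_n;o)/p$. Let $\mathsf H$ be the binary entropy function. Subadditivity of conditional entropy and the bound $\binom NK\ge e^{N\mathsf H(p)}/(N+1)$ give
$$\sum_nI(b_n;o)\le I(\mathcal K_t;o)+N\mathsf H(p)-\ln\tbinom NK\le I(\mathcal K_t;o)+\ln(N+1).$$
By Lemma 2, the left side of (14) is again at most $d\gamma/p$. Since $\nu\ge(1-p)/p$, the last step of Appendix A applies unchanged.

For the upper bound, use (1) with weights $h_{\min}\mathbf 1\{n\in\mathcal K_t\}$, whose mean is $h_{\min}K/N$. The gradient estimate is unbiased. Sampling without replacement contributes variance at most $G^2(N-K)/(K(N-1))$, and the noise contributes $G^2/(sK^2h_{\min}^2)$. The recursion in Appendix B completes the proof. ∎

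### E. Proof of Proposition 1

Hold the model fixed over blocks of $b=\lceil16\ln N/(\mathbb Eh)^2\rceil$ rounds. At the start of a block, each user sets a counter to $W=b\,\mathbb Eh/2$. In each round it transmits as in (1), with weight equal to the smaller of its gain and its counter. It then subtracts that weight from the counter.

The server adds the $b$ outputs. In this sum the noise variance is $b\sigma^2$. The users have independent total weights distributed as $\bar g=\min(h_1+\dots+h_b,W)$, where the $h_i$ are independent copies of $h$.

For $\lambda\ge0$, nonnegativity of $h$ and $\mathbb Eh^2\le1$ give $\mathbb Ee^{-\lambda h}\le\exp(-\lambda\mathbb Eh+\lambda^2/2)$. The Chernoff bound with $\lambda=\mathbb Eh/2$ yields
$$\Pr(\bar g<W)\le e^{-b(\mathbb Eh)^2/8}\le N^{-2}.$$
Hence $\operatorname{Var}\bar g\le W^2/N^2$ and $\mathbb E\bar g\ge3W/4$. By (2), with $s/b$ in place of $s$, each block supplies an unbiased gradient estimate with variance at most $G^2v'$, where
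$$v'=\frac{16}9\Big(\frac1{N^3}+\frac4{sN^2b(\mathbb Eh)^2}\Big)=\Theta\Big(\frac1{bN^2}\Big).$$
Apply the recursion of Appendix B to the $\lfloor R/b\rfloor$ blocks. Its first phase takes $O(\ln N)=o(R/b)$ blocks, and the claim follows. ∎

### F. Proof of Proposition 2

Fix an integer $k\ge1$. All implied constants depend only on $d$ and $\kappa$.

**Estimating one gradient.** At a broadcast point $\theta$, let $a_n=\nabla l_n(\theta)/(4NG)$. Each coordinate of $A=\sum_na_n$ lies in $[-1/4,1/4]$.

At level $i=0,\dots,k-1$, user $n$ transmits as in (1) with clipped inversion, but replaces its gradient by $(G/\sqrt d)\{2^ia_n\}$. Here $\{\cdot\}$ is the coordinatewise fractional part, so the peak constraint holds. One round gives an unbiased estimate of $\sum_n\{2^ia_n\}$ with variance at most $dN^2v$. This sum equals $2^iA$ modulo one.

Averaging $O(1+N^2v)$ rounds estimates each coordinate of the sum within $1/8$, with probability at least $3/4$. The median of $O(k)$ such averages reduces the failure probability to $8^{-k}$.

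Suppose that $2^iA_j$ is already known within $1/4$, as it is for $i=0$. Since $1/4+1/8<1/2$, a successful level $i$ resolves the integer ambiguity and determines $2^iA_j$ within $1/8$. Then $2^{i+1}A_j$ is known within $1/4$, and the induction continues.

Clip the final estimate to $[-1/4,1/4]$ and multiply it by $4G$. Each coordinate of the average gradient is then recovered within $G2^{-k}$, except with probability $k8^{-k}\le4^{-k}$. The error never exceeds $2G$. The total mean squared error is thus at most $5dG^24^{-k}$, at a cost of $O(k^2(1+N^2v))$ rounds.

**Optimization.** Perform $\lceil\kappa k\rceil$ gradient steps of size $1/L$ with these estimates. The contraction used in Appendix B and Minkowski's inequality give
$$\big(\mathbb E\|\hat\theta-\theta^\star\|^2\big)^{1/2}\le\frac G\mu\big(e^{-k}+\sqrt{5d}\,2^{-k}\big).$$
The protocol is stateless and uses $O(k^3(1+N^2v))$ rounds. Choose the largest $k$ that fits in $R$ rounds, and output zero if none does. ∎

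## References

[1] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, 2020.

[3] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," arXiv:2009.12787, 2020.

[4] P. Kairouz et al., "Advances and open problems in federated learning," arXiv:1912.04977, 2019.

[5] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," arXiv:1909.00329, 2019.

[6] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," arXiv:1906.06858, 2019.

[7] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

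[8] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[9] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[10] H. Yang, P. Qiu, J. Liu, and A. Yener, "Over-the-air federated learning with joint adaptive computation and power control," arXiv:2205.05867, 2022.

[11] Z. Fan, H. Fang, and M. P. Friedlander, "A dual approach for federated learning," arXiv:2201.11183, 2022.

[12] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[13] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," in *Proc. UAI*, 2022.

[14] H. Wen, H. Xing, and O. Simeone, "AirFL-Mem: Improving communication-learning trade-off by long-term memory," arXiv:2310.16606, 2023.

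[15] S. Tang et al., "Multi-slot over-the-air computation in fading channels," arXiv:2010.13559, 2020.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[17] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[18] S. M. Azimi-Abarghouyi, "Out-of-air computation: Enabling structured function extraction from wireless superposition," arXiv:2604.04312, 2026.
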